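# Norm-Scaled Input Samples in Koopman-Based Stabilization: Three Suffice Locally for Almost Every Fully Actuated Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the Koopman-based stabilization scheme of Morris, Ye and Tang, the input at a state $x$ is drawn from a finite set $\{|x|\mathsf u_1,\dots,|x|\mathsf u_N\}$. We ask how small $N$ can be when the samples and the Lyapunov function may be designed. For local exponential stabilization with $n$ states and $m$ inputs, $N$ is bounded independently of how unstable the plant is. Every stabilizable linearization with controllability index $\nu$ needs at most $n\nu+1$ samples, and $n+1$ is the exact worst case for fully actuated linear systems. Almost every linearization needs at most $2\lceil n/m\rceil+2$ samples, and at most *three* if $m\ge n$, while $\lceil n/m\rceil$ are necessary on an open set of linear systems. These small sample sets admit kernel sum-of-squares Lyapunov functions that vanish to high order at the origin. In contrast, for linear systems whose state matrix is within $a/4$ of $aI$, convex or nondegenerate kernel Lyapunov functions need at least $(a/8)^{n-1}$ samples. The price of using few samples is a large transient.

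## I. Introduction

A Koopman model of the discrete-time system

$$x^+=f(x,u),\qquad f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n,\quad f(0,0)=0, \tag{1}$$

generally involves nonlinear features of the input, so a controller cannot be read off from a linear design. Morris, Ye and Tang [1] deal with this by randomizing the input over finitely many points, obtained by scaling a fixed sample set by $c|x|$. With $c$ absorbed into the samples, their descent condition [1, (5)] reads

$$\sum_{j=1}^N w_j(x)\,v\big(f(x,|x|\mathsf u_j)\big)\le v(x)-q(x). \tag{2}$$

Here $w_j\ge0$, $\sum_jw_j=1$, and $v,q$ are kernel sum-of-squares (SOS) forms. The discretization is justified in [1] by a fill distance, and a fill distance $h$ costs on the order of $h^{-m}$ samples. A later synthesis method [2] treats continuous-time input-affine systems, where input lifting is not needed.

We ask for the least $N$ with which stabilization is possible at all, and we know of no earlier bound on it. The question has three aspects.

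*a) Dependence on the instability:* If a controller receives only one of $N$ symbols per step, the data-rate theorem requires $N$ to be at least the product of the moduli of the unstable eigenvalues [3], [4]; see [5] for the exact scalar count under noise. Quantizers adapted to scaling include the logarithmic ones of [6] and the polar-spherical ones of [7]. In (2), the single number $|x|$ is left unquantized. One might expect this to pay for one unstable mode. It turns out to pay for all of them.

*b) Feedback from the norm:* Magnitude measurements have been handled by dynamic controllers, for a scalar output in [8] and for $|x|^2$ with skew-symmetric drift in [9]. Memoryless time-varying gains on a *linear* output can assign poles or nullify the state [10], [11]. We borrow from [11] the aim of annihilating a product of closed-loop matrices, and from Coron's return method [12] the idea of linearizing along a loop through the equilibrium. Our additional difficulty is that the same few samples must both generate the loop and act as the gains along it.

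*c) Choice of the Lyapunov function:* Stabilizable switched systems need not have convex Lyapunov functions [13]. For (2), the relevant questions are how many samples convexity costs and whether kernel SOS forms avoid that cost.

Theorems 1–3 bound the number of samples in terms of the dimensions alone. For almost every system the bound has the optimal order $n/m$, so that more inputs require *fewer* samples. Theorem 4 solves (2) near the origin on these samples, and Theorem 5 shows why the Lyapunov function may have to be nonconvex and degenerate. The upper bounds are global for linear systems and local for nonlinear ones. The lower bounds of Section III concern linear systems. No result uses the existence of an exact lifted operator.

## II. Preliminaries

Throughout, the origin is interior to the compact state and input regions $\mathbb X$ and $\mathbb U$, and $f$ is differentiable there, with $A=\mathrm D_xf(0,0)$ and $B=\mathrm D_uf(0,0)$. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $\Pi_p=I-pp^\top/|p|^2$.

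### A. Kernel SOS Forms

Let $\kappa$ be a radial kernel whose reproducing kernel Hilbert space is $H^s(\mathbb X)$, with $s>n/2$. The linear–radial kernel $(x^\top x')\kappa(x,x')$ of Tang and Ye has the space

$$\mathring{\mathcal H}_x=\Big\{\textstyle\sum_k x_kg_k:\ g_k\in H^s(\mathbb X)\Big\}$$

and canonical features $\mathring\phi_x$ [1, Lemma 2]. A *kernel SOS form* is a function $v(x)=\langle\mathring\phi_x,P\mathring\phi_x\rangle$ with $P$ positive and Hilbert–Schmidt. The rank-one operator $P=g\times g$ gives $v=g^2$.

### B. Samples and Words

A sample $\mathsf u\in\mathbb R^m$ defines the map

$$F_{\mathsf u}(x)=Ax+|x|B\mathsf u .$$

A *word* is a finite sequence of samples, and its map is the composition of the corresponding $F_{\mathsf u}$, applied from the first letter to the last. These maps are Lipschitz and positively homogeneous. Convergence of such maps means uniform convergence on the unit sphere, and it is preserved by composition.

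A map $\Phi$, or a word with map $\Phi$, is *stabilizing* if $\|\Phi(x)\|\le\gamma\|x\|$ for all $x$, for some norm and some $\gamma<1$. This is an open property, and it holds for every matrix of spectral radius below one.

Repeating a stabilizing word gives the periodic feedback $u_t=|x_t|\mathsf u_t$, which measures only the norm. It makes the linear system globally exponentially stable. It makes (1) locally exponentially stable, because the period map is $\Phi(x)+o(|x|)$.

**Definition 1.** Let $N_+(A,B)$ be the least number of distinct samples in a stabilizing word. Let $N_-(A,B)$ be the least size of a set $\mathsf U$ such that, for every $x_0$, some sequence in $\mathsf U$ drives $x_{t+1}=F_{\mathsf u_t}(x_t)$ to zero asymptotically.

Clearly $N_-\le N_+$. We bound $N_+$ from above and $N_-$ from below. The lower bounds therefore apply to every rule for choosing samples, including rules with memory and full state information.

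### C. Linearization Along a Carrier

A *carrier* is a trajectory $p_{t+1}=Ap_t+Bu_t$, $0\le t<T$, with $p_t\ne0$ for $t<T$. Its word consists of the samples $\mathsf u_t=u_t/|p_t|$.

**Lemma 1.** *The map $\Phi$ of this word is smooth near $p_0$, and $\Phi(p_0)=p_T$. If $p_T=0$, then, as $R\to\infty$ and uniformly for bounded $\delta$,*

$$\Phi(Rp_0+\delta)=A\Pi_{p_{T-1}}\cdots A\Pi_{p_0}\,\delta+O(1/R). \tag{3}$$

*Proof.* We have $F_{\mathsf u_t}(p_t)=p_{t+1}$, and each $F_{\mathsf u_t}$ is smooth off the origin, with

$$\mathrm DF_{\mathsf u_t}(p_t)=A+Bu_tp_t^\top/|p_t|^2=A\Pi_{p_t}+p_{t+1}p_t^\top/|p_t|^2 .$$

Suppose $p_T=0$. The last term vanishes for $t=T-1$, and for earlier $t$ it is annihilated by $\Pi_{p_{t+1}}$. Backward induction shows that $\mathrm D\Phi(p_0)$ is the product in (3). Now apply Taylor's formula to $\Phi(Rp_0+\delta)=R\,\Phi(p_0+\delta/R)$. ∎

## III. Number of Input Samples

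### A. Arbitrary Stabilizable Systems

Let $\mathcal R$ be the reachable subspace of $(A,B)$. The controllability index $\nu$ is the least integer with $\operatorname{range}[B,\dots,A^{\nu-1}B]=\mathcal R$.

**Theorem 1.** *If $(A,B)$ is stabilizable and $B\neq0$, then $N_+(A,B)\le n\nu+1$. In particular, $N_+\le n+1$ if $\operatorname{rank}B=n$. In that case $N_-=N_+=n+1$ for $A=aI$ with $a\ge1$.*

The idea is to start with one large sample. It places the state close to a known ray, where the norm acts as a linear measurement. Each step along a carrier then removes one direction of uncertainty. We first make the system fully actuated on $\mathcal R$.

**Lemma 2.** *Let $p_0,\dots,p_\nu$ be a carrier with $p_0=B\bar u$ and $p_\nu=0$, and put*

$$\tilde A=A\Pi_{p_{\nu-1}}\cdots A\Pi_{p_0}A,\qquad \tilde F_\xi(x)=\tilde Ax+|x|\xi .$$

*For every $\xi\in\mathcal R$, the map $\tilde F_\xi$ is the limit, as $R\to\infty$, of the maps of words of length $\nu+1$ whose first letter is $R\bar u$.*

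*Proof.* Choose a trajectory $r_0,\dots,r_\nu$ of $(A,B)$ from $0$ to $\xi$. For large $R$, the sequence $p_t+r_t/R$ is a carrier. Let $\Phi_R$ be the map of its word, and $\Phi$ that of the original carrier. The samples converge, so $\Phi_R\to\Phi$ in $C^2$ on a fixed ball around $p_0$. Also $\Phi_R(p_0)=\xi/R$. Prefixing the letter $R\bar u$ sends a unit vector $x$ to

$$\Phi_R(Rp_0+Ax)=\xi+\mathrm D\Phi_R(p_0)Ax+O(1/R).$$

By Lemma 1, this tends uniformly to $\xi+\tilde Ax$. ∎

*Proof of Theorem 1.* The Brunovský form [14] gives a gain $K$ with $(A+BK)^\nu\mathcal R=0$. Feedback does not change the controllability index, so $(A+BK)^{\nu-1}B\bar u\ne0$ for some $\bar u$. Hence $p_t=(A+BK)^tB\bar u$ is a carrier as in Lemma 2.

For $0\neq p\in\mathcal R$, the projection $\Pi_p$ preserves $\mathcal R$, is singular on $\mathcal R$, and induces the identity on $\mathbb R^n/\mathcal R$. Thus $V_0=\tilde A\mathcal R$ is a subspace of $\mathcal R$ of dimension at most $n-1$. As long as $V_t\ne0$, choose $0\ne\xi_t\in V_t$ and set $V_{t+1}=\tilde A\Pi_{\xi_t}V_t$. The dimension drops at each step, so $V_d=0$ for some $d\le n-1$. Put $\xi_d=0$.

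Apply $\tilde F_{R'\xi_0}$, and then $\tilde F_{\eta_0},\dots,\tilde F_{\eta_{d-1}}$, where

$$\eta_t=(\xi_{t+1}-\tilde A\xi_t)/|\xi_t|\in\mathcal R .$$

By Lemma 1 for the pair $(\tilde A,I)$, the composition converges, as $R'\to\infty$, to

$$\tilde A\Pi_{\xi_{d-1}}\cdots\tilde A\Pi_{\xi_0}\tilde A .$$

(For $d=0$ it equals $\tilde A$.) This matrix vanishes on $\mathcal R$ and induces a positive power of $A$ on $\mathbb R^n/\mathcal R$. By stabilizability, its spectral radius is below one.

Fix $R'$ so that the composition is stabilizing. Replace its $d+1\le n$ factors by the words of Lemma 2, with a common large $R$. The resulting word is stabilizing. The pieces share their first letter, so at most $1+n\nu$ distinct samples occur.

Finally, let $A=aI$ with $a\ge1$, and suppose there are at most $n$ samples. Some $\ell\ne0$ satisfies $\ell^\top B\mathsf u\ge0$ for all of them. Indeed, take a dual basis vector if the vectors $B\mathsf u$ form a basis, and a vector orthogonal to all of them otherwise. Then $\ell^\top x_t\ge a^t\ell^\top x_0$, so the trajectory from $x_0=\ell$ cannot tend to zero. ∎

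The last argument also gives $N_-\ge2$ whenever $A$ has a real eigenvalue $\lambda\geq1$, by taking a left eigenvector for $\ell$.

### B. Almost Every System

Most systems need far fewer samples.

**Theorem 2.** *Fix $n$ and $m$. On an open set of pairs $(A,B)$ of full Lebesgue measure,*

$$N_+(A,B)\le2\lceil n/m\rceil+2 .$$

*Moreover, for every $A$ in an open set of full measure and every $B$ of rank $n$,*

$$N_+(A,B)\le3 .$$

Here we use a single carrier, together with a long wait under the zero sample. Waiting separates the modes. We then tune the direction of the carrier so that all $n-1$ nontrivial coefficients of a characteristic polynomial vanish.

Since $N_+$ depends on $B$ only through its range, we may assume $m\le n$. Put $\nu=\lceil n/m\rceil$. Let $\mathcal C$ consist of the first $n$ columns of $[A^{-1}B,A^{-2}B,\dots]$. For almost every pair, $A$ and $\mathcal C$ are invertible, and $\nu$ is then the controllability index.

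Given $p$, let $(u_0,\dots,u_{\nu-1})$ be the vector $-\mathcal C^{-1}p$ padded with zeros. The resulting trajectory from $p$ is

$$E_tp:=A^t\Big(p+\sum_{j<t}A^{-j-1}Bu_j\Big),\qquad E_0=I,\quad E_\nu=0 .$$

Let $b$ be the last column of $B$, and define

$$Y[p]=A\Pi_{E_{\nu-1}p}\cdots A\Pi_{E_0p},\qquad
\tilde A=\begin{cases}Y[b]A,&m<n,\\ A,&m=n,\end{cases}\qquad L[p]=\tilde A\,Y[p].$$

The matrix $L[p]$ depends only on the line through $p$, and

$$L[p]\,p=0. \tag{4}$$

Suppose $A$ has simple spectrum. Write $A=V\Lambda V^{-1}$, with the eigenvalues $\lambda_i$ ordered by nonincreasing modulus. Choose real columns of $V$ for real eigenvalues and conjugate columns for conjugate ones. In these *eigencoordinates*,

$$\Pi_p=I-\frac{pp^\top G}{p^\top Gp},\qquad G=V^\top V,$$

with no complex conjugation. This extends $L[p]$ rationally to complex $p$, and (4) persists. We call the numbers $r^\top Gr$, for the factors $\Pi_r$ of $L[p]$, its *denominators*.

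**Lemma 3.** *Let $n\ge2$. For almost every $(A,B)$ the following hold.*

*(i) The eigenvalues are simple and nonzero, and only conjugate pairs have equal moduli. The arguments $\theta_i\in(0,\pi)$ of these pairs, together with $\pi$, are rationally independent.*

*(ii) In eigencoordinates, the denominators of $L[e_1]$ are nonzero, $L[e_1]_{22}\ne0$, and*

$$\Delta_j:=\det L[e_1]_{\{1,\dots,j\},\{2,\dots,j+1\}}\ne0\qquad(1\le j<n).$$

*Proof.* Near a matrix with simple spectrum, the real eigenvalues and the conjugate pairs vary freely: the map to them is a submersion. This gives (i).

The quantities in (ii) are rational functions of the complex triple $(\Lambda,\tilde B,G)$, where $\tilde B=V^{-1}B$ and $G$ is symmetric. We first find one triple at which they are all defined and nonzero.

Take $z_1>0>z_2>\dots>z_n$ and $Z=\operatorname{diag}(z_i)$. With $\mathbf 1$ the all-ones vector, set

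$$\Lambda=Z^{-m},\qquad \tilde B=\Lambda[\mathbf 1,Z\mathbf 1,\dots,Z^{m-1}\mathbf 1].$$

Then $\mathcal C=[\mathbf 1,Z\mathbf 1,\dots,Z^{n-1}\mathbf 1]$ is an invertible Vandermonde matrix. If $p=\sum_{j<n}c_jZ^j\mathbf 1$, the first coordinate of $E_tp$ is

$$\lambda_1^t\sum_{j=tm}^{n-1}c_jz_1^j . \tag{5}$$

For $t<\nu$ we have $tm\le n-1$. Write $\prod_{i\ge2}(z-z_i)=\sum_{j<n}\pi_jz^j$, so that all $\pi_j>0$, and put $\pi_n=0$.

For $p=e_1$, the $c_j$ are a positive multiple of the $\pi_j$, so (5) is nonzero. For $p=b=Z^{-1}\mathbf 1$, the Cayley–Hamilton identity shows that the $c_j$ are a nonzero multiple of $\pi_j-z_1\pi_{j+1}$. The sum in (5) then telescopes to a nonzero multiple of $\pi_{tm}z_1^{tm}$. Thus every $r$ in a factor $\Pi_r$ of $L[e_1]$ has first coordinate $r_1\ne0$.

Now take $G=e_1e_1^\top+\varepsilon S$ with $S$ symmetric. At $\varepsilon=0$, the denominators equal $r_1^2\ne0$, and

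$$\Pi_re_i=e_i\quad(i\ge2),\qquad e_1^\top\Pi_r=0 .$$

Consequently $L[e_1]e_i=\lambda_i^Te_i+O(\varepsilon)$ for $i\ge2$, where $T$ is the number of factors $A$. In particular $L[e_1]_{22}\neq0$ for small $\varepsilon$.

Let $\Pi_r$ be the leftmost projection in $L[e_1]$, and choose $S$ so that $Sr$ has no zero entry. The row $e_1^\top\Pi_r$ is $O(\varepsilon)$, and for $i\ge2$ its $i$th entry is $-\varepsilon(Sr)_i/r_1+O(\varepsilon^2)$. Therefore $L[e_1]_{1i}=\varepsilon\sigma_i+O(\varepsilon^2)$ with $\sigma_i\ne0$. Expanding along the first row gives

$$\Delta_j=\pm\varepsilon\,\sigma_{j+1}\prod_{i=2}^j\lambda_i^T+O(\varepsilon^2).$$

A small $\varepsilon\ne0$ yields the required triple.

Invertible complex symmetric matrices are dense among the symmetric ones, and each has the form $V^\top V$. Hence (ii) fails only on the zero set of a nonzero polynomial in $(\Lambda,\tilde B,V)$. Its validity is unchanged by rescaling the eigenvectors.

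Near a pair with simple spectrum, and for each ordering of the eigenvalues, $(A,B)$ and the $n$ eigenvector scales form holomorphic coordinates on the space of triples $(\Lambda,\tilde B,V)$. So, locally, (ii) fails only at zeros of a nonzero holomorphic function of $(A,B)$. The real zeros of such a function have measure zero. ∎

**Lemma 4.** *Under the conclusions of Lemma 3, there are an integer $k\ge1$ and a real vector $p$ such that $L[p]$ has nonzero denominators and $L[p]A^k$ is nilpotent.*

*Proof.* Work in eigencoordinates, with $p=e_1+\sum_{i\ge2}y_ie_i$ and $L=L[p]$. Put $d_i=\lambda_i^k$ and $\tau_i=d_{i+1}/d_i$. The sum of the principal $j\times j$ minors of $L\Lambda^k$ is $d_1\cdots d_j\,h_j(y,\tau)$, where

$$h_j(y,\tau)=\sum_{I=\{i_1<\dots<i_j\}}\det L_{I,I}\ \prod_{l=1}^j\ \prod_{l\le r<i_l}\tau_r . \tag{6}$$

By (4), $\det L=0$. Nilpotency is therefore equivalent to $h:=(h_1,\dots,h_{n-1})=0$. We treat $\tau$ as an independent variable and set $J(y,\tau)=\det\partial h/\partial y$.

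*Step 1: $J(0,0)\ne0$.* At $\tau=0$, $h_j$ is the leading principal minor of order $j$. By (4), the first column of $L$ is $-\sum_{i\ge2}y_iLe_i$. Hence

$$h_j(y,0)=\sum_{i>j}\pm y_i\det L_{\{1,\dots,j\},\{2,\dots,j,i\}} .$$

At $y=0$ the Jacobian is triangular, with diagonal entries $\pm\Delta_j$.

*Step 2: a limiting solution.* Let $\mathcal I=\{i:\lambda_{i+1}=\bar\lambda_i\}$. Call $\tau$ *admissible* if $|\tau_i|=1$ for $i\in\mathcal I$ and $\tau_i=0$ otherwise. By Lemma 3(i) and Kronecker's theorem, every admissible $\tau$ is the limit of $\tau(k)$ along some sequence $k\to\infty$.

We find an admissible $\tau^*$ and a point $y^*$, representing a real line, with $h=0$ and $J\ne0$. We use the fact that a nonzero polynomial cannot vanish on the whole unit torus.

Suppose first that $\lambda_1$ is real. Set $\tau_i=0$ for $i\notin\mathcal I$, so that $\tau_1=0$, and take $y^*=0$. In (6), the minor vanishes if $1\in I$, and the monomial contains $\tau_1$ otherwise. Thus $h=0$ for all values of $(\tau_i)_{i\in\mathcal I}$. The polynomial $J$ in these variables is nonzero by Step 1, so it is nonzero at some admissible $\tau^*$.

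Suppose next that $\lambda_2=\bar\lambda_1$. Again set $\tau_i=0$ for $i\notin\mathcal I$; this includes $\tau_2$ if $n\ge3$. Take $p=e_1+\zeta e_2$. For $j\ge2$, the minor in (6) vanishes by (4) if $\{1,2\}\subset I$, and the monomial contains $\tau_2$ otherwise. The only remaining equation is

$$h_1=L_{11}+\tau_1L_{22}=0 .$$

Substitute $\tau_1=-L_{11}/L_{22}$, which is a rational function of $\zeta$ vanishing at $\zeta=0$. Then $J$ becomes a rational function of $\zeta$ and $(\tau_i)_{i\in\mathcal I\setminus\{1\}}$, regular and nonzero at the origin. Choose a point of the unit torus at which $J$, $L_{22}$ and all denominators are nonzero.

Since $|\zeta|=1$, the vector $Vp$ is a complex multiple of a real vector. So $L$ represents a real matrix, $L_{22}=\overline{L_{11}}$, and $|\tau_1|=1$. The resulting $\tau^*$ is admissible.

*Step 3: finite $k$.* Choose $k\to\infty$ so that $\tau(k)\to\tau^*$ and the phases $\omega_j(k)=d_1\cdots d_j/|d_1\cdots d_j|$ converge. The real lines near the one represented by $y^*$ form a real manifold of dimension $n-1$. On it, the functions $\omega_j(k)h_j(y,\tau(k))$ are real, being real multiples of coefficients of the characteristic polynomial of a real matrix.

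These functions converge in $C^1$ to a map into $\mathbb R^{n-1}$ that vanishes at $y^*$. Its derivative there is the restriction of an invertible complex-linear map. It is thus injective, and hence invertible. A nondegenerate zero persists under small $C^1$ perturbations, so $h(y,\tau(k))=0$ on a nearby real line for all large $k$ in the sequence. ∎

*Proof of Theorem 2.* For $n=1$, Theorem 1 gives $N_+\le2$ when $B\neq0$. For $n\ge2$, take $k$ and $p$ from Lemma 4, and put $\xi=A^{-k}p$. Apply in order:

1. the map $\tilde F_{R'\xi}$;
2. the zero sample, $k$ times;
3. the word of the carrier $E_0p,\dots,E_\nu p$.

The first two stages send a unit vector $x$ to $R'p+A^k\tilde Ax$. By Lemma 1, the whole composition converges to $Y[p]A^k\tilde A$ as $R'\to\infty$. This matrix has the same characteristic polynomial as $L[p]A^k$, so it is nilpotent. The composition is therefore stabilizing for large $R'$.

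If $m=n$, the first stage is the single sample $R'B^{-1}\xi$, and the third stage also has one sample. The total is three. If $m<n$, approximate the first stage by Lemma 2 with the carrier $E_tb$. The total is at most $(\nu+1)+1+\nu$.

A stabilizing word remains stabilizing under small changes of $(A,B)$, which gives openness. The statement for all $B$ of rank $n$ follows from Fubini's theorem, since $N_+(A,B)=N_+(A,I)$. ∎

### C. A Lower Bound of the Same Order

**Theorem 3.** *For all $n$ and $m$, there is a nonempty open set of pairs $(A,B)$ on which $N_-(A,B)\ge\lceil n/m\rceil$.*

*Proof.* Put $\nu=\lceil n/m\rceil$. Split $x$ into a scalar $x^1$, blocks $x^2,\dots,x^\nu\in\mathbb R^m$, and a possibly empty remainder $x^{\nu+1}$. For a large number $h$, set $a_i=h^{3(\nu+1-i)}$ and

$$A_0=\operatorname{diag}(a_1,a_2I,\dots,a_{\nu+1}I),\qquad B_0u=(0,u,\dots,u,0).$$

Consider pairs with $\|A-A_0\|<1$ and $\|B-B_0\|<1/2$. They satisfy $\|B\|\le\beta:=\sqrt\nu+1$.

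Fix $i\le\nu$, split $x=(x',x'')$ after block $i$, and define the cone

$$\mathcal K_i=\{x\ne0:\ |x''|\le8\beta|x'|\}.$$

For a unit vector $x\in\mathcal K_i$ and $y=F_{\mathsf u}(x)$, we have

$$|x'|\ge\frac1{9\beta},\qquad |y''|\le \frac{a_i}{h^3}+1+\beta|\mathsf u| .$$

If $|\mathsf u|<a_i/h$, then

$$|y'|\ge \frac{a_i}{9\beta}-1-\frac{\beta a_i}{h},\qquad |y''|\le\frac{(2+\beta)a_i}{h}.$$

If $i\ge2$ and $|\mathsf u|>ha_i$, then for $h\geq8$,

$$|y'|\ge|y^i|\ge\frac{|\mathsf u|}2-a_i-1\ge\frac{|\mathsf u|}4,\qquad |y''|\le2\beta|\mathsf u| .$$

For $h$ large in terms of $\nu$, both cases give $y\in\mathcal K_i$ and $|y|\ge2$. If only such samples are available, every trajectory starting in $\mathcal K_i$ diverges.

The sample set must therefore have an element with norm in $[a_1/h,\infty)$, and one with norm in $[a_i/h,ha_i]$ for each $2\le i\le\nu$. These $\nu$ intervals are disjoint. ∎

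By Theorem 2, almost all of these pairs have $\nu\le N_-\le N_+\le2\nu+2$.

### D. Example

Let $x^+=ax+u$ in $\mathbb R^2$, with $a>1$, and take the word

$$\big(Re_1,\ a(e_2-e_1),\ -ae_2\big),\qquad R>a .$$

Start from a unit vector. After one step, the norm exceeds the first coordinate by at most $a^2/(2(R-a))$. After two steps, the first coordinate is at most $a^3/(2(R-a))$ in modulus, and the second is nonnegative. After three steps, the norm is at most $a^4/(\sqrt2(R-a))$. Thus $R=a+a^4$ shrinks every state by a factor of at least $\sqrt2$ per period, with a transient of order $a^5$.

For comparison, assign $v(x)=|x|^2$, the choice made in the scalar example of [1]. Each sample then serves an arc of angle at most $2\arcsin(1/a)$. For $a=10$, at least 32 samples are needed instead of three.

Next, let $n$ be odd, let $C$ be the cyclic shift $e_i\mapsto e_{i+1}$, and take $A=aC$ and $B=I$. The map of the word $(Re_1,-ae_2)$ tends to $A\Pi_{e_1}A$. This matrix is nilpotent because $C^2$ is an $n$-cycle. Two samples suffice for every $a$, whereas the data-rate bound is $a^n$ symbols.

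## IV. Lyapunov Descent under Few Input Samples

### A. Existence of a Kernel SOS Certificate

We now convert the periodic laws into stationary solutions of (2).

**Theorem 4.** *Suppose a stabilizing word for $(A,B)$ uses the samples $\mathsf u_1,\dots,\mathsf u_N$. For every $s>n/2$, there are a function $g\in\mathring{\mathcal H}_x$, positive off the origin, and weights $w_j$, smooth off the origin, such that $v=g^2$ satisfies*

$$v\big(f(x,|x|\mathsf u_j)\big)\le\tfrac12v(x)\qquad\text{whenever }w_j(x)>0,$$

*for all $x\neq0$ near the origin. In particular, (2) holds there with the kernel SOS forms $v$ and $q=v/2$. If $f$ is linear and the input is unconstrained, the inequality holds for all $x\neq0$.*

*Proof.* Repeat the word periodically. Let $X_{t,l}(x)$ be the state of the linear closed loop $l$ steps after starting from $x$ at phase $t$. Then $|X_{t,l}(x)|\le C\beta^l|x|$ for some $C$ and $\beta<1$. Fix $\gamma\in(\beta,1)$ and use the standard converse construction

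$$W_t(x)=\sum_{l\ge0}\gamma^{-l}|X_{t,l}(x)|,\qquad W=\min_tW_t .$$

The function $W$ is continuous and homogeneous of degree one, and $W(x)\ge|x|$. Since $W_{t+1}(X_{t,1}(x))\le\gamma W_t(x)$, we have

$$\min_jW(F_{\mathsf u_j}(x))\le\gamma W(x).$$

Approximate $W$ uniformly on the unit sphere by a smooth positive function, and extend it homogeneously to $\tilde W$. For a close enough approximation and some $\gamma'<1$, the open sets

$$O_j=\{x:\ |x|=1,\ \tilde W(F_{\mathsf u_j}(x))<\gamma'\tilde W(x)\}$$

cover the sphere. Take a smooth partition of unity subordinate to them, and evaluate it at $x/|x|$ to obtain the weights.

The function $\tilde W$ is Lipschitz, and $f(x,|x|\mathsf u_j)=F_{\mathsf u_j}(x)+o(|x|)$. So, near the origin, each sample with positive weight decreases $\tilde W$ by a fixed factor $\gamma''<1$. The inputs $|x|\mathsf u_j$ lie in $\mathbb U$ there. For linear $f$ there is no error term.

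Choose an integer $d\ge s+2$ with $(\gamma'')^{2d}\le1/2$, and put $g=\tilde W^d$. Then $g=\sum_kx_kg_k$ with $g_k=x_kg/|x|^2$. Each $g_k$ is smooth off the origin and homogeneous of degree $d-1$. It is therefore of class $C^{d-2}$ and belongs to $H^s(\mathbb X)$. ∎

Every atom of this randomized law decreases $v$, so any of them may be applied. We make no claim for the mean input, which [1] applies in its last step, because Jensen's inequality is not available for a nonconvex $v$.

### B. The Cost of Convex and Nondegenerate Certificates

**Theorem 5.** *Let $n\ge2$, $a>0$ and $\|A-aI\|\le a/4$. Suppose (2) holds near the origin with $q\ge0$. Then $N\ge(a/8)^{n-1}$ in each of the following cases:*

*(i) $f$ is linear, and $v$ is convex and positive definite;*

*(ii) $v$ is a kernel SOS form with $v(x)\ge c|x|^2$ near the origin, for some $c>0$.*

Case (ii) applies to every kernel SOS form as soon as the decay rate satisfies $q(x)\ge c|x|^2$. Both cases follow from a covering estimate.

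**Lemma 5.** *Let $A$ be as in Theorem 5, let $\Theta>0$, and let $\mathbb K$ be a compact convex set with the origin in its interior. Suppose every $x\in\mathbb K$ has $F_{\mathsf u_j}(x)\in\Theta\mathbb K$ for some $j\le N$. Then $N\ge(a/(8\Theta))^{n-1}$.*

*Proof.* By homogeneity, assume that $\max_{\mathbb K}|x|=1$, attained at $x_0$. Put $\Pi=\Pi_{x_0}$ and $\mathbb K'=\Pi\mathbb K$. For $z\in\mathbb K'/4$, define

$$\sigma(z)=z+\sqrt{1/4-|z|^2}\;x_0 .$$

Then $|\sigma(z)|=1/2$, and $\sigma$ has Lipschitz constant below 2. Write $z=\Pi y/4$ with $y\in\mathbb K$. Then $\sigma(z)=y/4+\theta x_0$, where

$$\theta=\sqrt{1/4-|z|^2}-x_0^\top y/4\in[0,3/4].$$

By convexity, $\sigma(z)\in\mathbb K$. Now consider

$$\Psi(z)=\Pi A\sigma(z)=az+\Pi(A-aI)\sigma(z).$$

This map expands distances by at least $a/2$. Its image therefore has $(n-1)$-dimensional volume at least $(a/8)^{n-1}\operatorname{vol}\mathbb K'$. By hypothesis, the image is covered by the $N$ sets $\Theta\mathbb K'-\tfrac12\Pi B\mathsf u_j$. Comparing volumes proves the claim. ∎

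*Proof of Theorem 5.* By (2), at each $x$ near the origin some sample does not increase $v$. In case (i), apply Lemma 5 with $\Theta=1$ to a small sublevel set of $v$.

In case (ii), write $\mathring\phi_x=\sum_kx_k\psi_k(x)$, where $\psi_k(x)$ is the function $x'\mapsto x'_k\kappa(x,x')$. Each $\psi_k(x)$ is norm-continuous in $x$, because $\kappa$ is continuous. Hence $v(x)=x^\top S(x)x$ with $S$ continuous, and the lower bound on $v$ makes $S(0)$ positive definite.

Fix $x$, and apply the descent property at $\varepsilon x$ along a sequence $\varepsilon\downarrow0$ on which the same sample $\mathsf u_j$ is used. Dividing by $\varepsilon^2$ gives

$$F_{\mathsf u_j}(x)^\top S(0)F_{\mathsf u_j}(x)\le x^\top S(0)x .$$

Apply Lemma 5 with $\Theta=1$ to the ellipsoid of $S(0)$. ∎

Thus, for almost every $A$ with $\|A-aI\|\le a/4$, the system $x^+=Ax+u$ satisfies (2) with three samples and a rank-one kernel SOS form. Every convex or nondegenerate certificate for the same system needs at least $(a/8)^{n-1}$ samples.

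Lemma 5 also shows that a large transient is unavoidable for these systems. Take $\mathbb K$ to be the unit ball. With $N$ samples, some state is amplified in one step by at least $(a/8)N^{-1/(n-1)}$, whichever sample is used.

## V. Conclusions and Open Problems

For local stabilization, the number of norm-scaled input samples is bounded in terms of the dimensions alone. Under full actuation, the worst case is exactly $n+1$, and three samples suffice for almost every linearization. With $m$ inputs, the best bound valid for almost every pair lies between $\lceil n/m\rceil$ and $2\lceil n/m\rceil+2$. Kernel SOS forms certify these sample sets, but in general they must vanish faster than quadratically at the origin.

Two gaps remain in the counts. For generic fully actuated systems, one sample can fail and three suffice, and we do not know whether two always do. For exceptional single-input systems, we do not know whether the bound $n^2+1$ of Theorem 1 can be made linear in $n$.

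The constructions use large samples, and in Theorem 2 possibly a long period. The region of attraction of a nonlinear plant, and the tolerated model error, may therefore be small. For controller synthesis, the next problem is the sharp trade-off between the number of samples and the transient, for which Lemma 5 gives a lower bound.

## References

[1] J. Morris, X. Ye, and W. Tang, "Koopman modeling and stabilization of discrete-time nonlinear control systems: Bilinearity on a reproducing kernel Hilbert space," arXiv:2606.10344, 2026.

[2] W. Tang, "Koopman–Lyapunov and Koopman–Riccati controller synthesis," arXiv:2610.41141, 2026.

[3] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Automat. Control*, vol. 49, pp. 1056–1068, 2004.

[4] G. N. Nair and R. J. Evans, "Exponential stabilisability of finite-dimensional linear systems with limited data rates," *Automatica*, vol. 39, pp. 585–593, 2003.

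[5] V. Kostina, Y. Peres, G. Ranade, and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686, 2018.

[6] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Automat. Control*, vol. 46, pp. 1384–1400, 2001.

[7] Y. Zhou, A. Polyakov, G. Zheng, and M. Nagahara, "Discrete homogeneity and quantizer design for nonlinear homogeneous control systems," arXiv:2601.05526, 2026.

[8] D. Nešić and E. D. Sontag, "Input-to-state stabilization of linear systems with positive outputs," *Systems Control Lett.*, vol. 35, pp. 245–255, 1998.

[9] L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres, "New perspectives on output feedback stabilization at an unobservable target," arXiv:2011.12395, 2020.

[10] D. Aeyels and J. L. Willems, "Pole assignment for linear time-invariant systems by periodic memoryless output feedback," *Automatica*, vol. 28, pp. 1159–1168, 1992.

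[11] Z. Artstein and G. Weiss, "State nullification by memoryless output feedback," *Math. Control Signals Systems*, vol. 17, pp. 38–56, 2005.

[12] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, vol. 5, pp. 295–312, 1992.

[13] F. Blanchini and C. Savorgnan, "Stabilizability of switched linear systems does not imply the existence of convex Lyapunov functions," *Automatica*, vol. 44, pp. 1166–1170, 2008.

[14] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, pp. 173–188, 1970.
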